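\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.35cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\VN}{V^{\mathrm N}}
\newcommand{\cm}{c_{\max}}
\newcommand{\E}{\mathbb E}

\title{A Sharp Additive Adaptivity Gap for the Multi-Look\\Search Game with Heterogeneous Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multi-look search-cost game, $k$ balls are hidden in $n$ boxes with
positive inspection costs, and an inspection recovers at most one ball. We
compare the value $V$ with the value $\VN$ for a normal Searcher, who draws a
list of inspections in advance and only skips boxes already found empty. For
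two balls in three boxes, the case recently solved by Kleiner, we prove that
$\VN=V$ for all costs. This fails in larger games: suitable costs give
$\VN>V$ when $n\ge7$ and $k\ge2$, when $n\ge6$ and $k\ge3$, and when $n\ge5$
and $k\ge5$. Our main result determines the worst additive loss. The
difference $\VN-V$ is always smaller than the largest inspection cost, and
games with two cost levels come arbitrarily close to this bound as the numbers
of balls and boxes grow. The supremum of $\VN/V$ over all numbers of boxes and
all costs is $1+\Theta(1/k)$.
\end{abstract}

\section{Introduction}
A team looking for several hidden objects can be given its instructions in two
ways. It can receive a list of inspections and work through it, crossing out
each location that proves empty. It can also receive a decision tree, so that a
discovery in one location may change the order in which the others are visited.
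Either kind of instruction may be drawn at random. We ask how much the second
kind can lower the worst-case expected cost of recovering all the objects.

We work in the multi-look search-cost game introduced by Lidbetter and
Lin~\cite{LL}, who found its solution for equal costs and for two boxes.
Kleiner~\cite{K} solved the case of two balls in three boxes. He reduced $72$
decision trees to $42$ opening-count profiles and built six optimal mixtures
from $14$ of them. Each of his six policy sets contains a tree (number $26$ or
$37$) that reverses the order of two boxes according to the outcome at the
third. It is natural to ask whether such trees can be avoided, in that game and
in larger ones.

For background on search games, see \cite{AG,H,Lrev}. The closest earlier
comparison is due to Lidbetter~\cite{L13}. He showed that when a box holds at
most one ball, a Searcher who may change her plan does no better than a
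\emph{normal} Searcher, who may not. Lidbetter and Lin \cite[Section~3.2]{LL}
defined normal strategies for repeated inspections and proved them optimal in
special cases of the regret game. Their optimal two-box policies for the
search-cost game are also lists. We know of no earlier instance of the
search-cost game in which lists were shown to be insufficient. The term
\emph{adaptivity gap} is borrowed from stochastic optimization~\cite{DGV}.

There is a good reason to expect no gap: the product-form hiding distribution
of~\cite{LL} gives all non-wasteful searches the same expected cost. We confirm
this expectation for Kleiner's game, but refute it for two balls in seven boxes
and for five balls in five boxes. We then show that, over games of all sizes,
the supremum of the gap is exactly one inspection of the most expensive box.
The adaptive policies that approach this bound change their plan at most once.

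The proofs describe a policy by the ball it would leave behind if one extra
ball had been hidden. For the small examples, we solve the adaptive game
exactly and show that lists cannot meet the resulting optimality conditions.
For the large examples, we construct a hiding distribution that is costly for
every list. The upper bounds come from explicit random lists and, for two balls
in three boxes, from a quadratic minimization.

\section{Model and last-ball reduction}
The total cost of the successful inspections is fixed by the placement. A
policy therefore affects the payoff only through the set of boxes in which an
inspection fails. This section turns that observation into a formula.

The boxes have costs $c=(c_1,\dots,c_n)$, all positive, with maximum $\cm$.
Write $e_i$ for the $i$th unit vector, and put
\[
\HH_j=\Bigl\{x\in\mathbb Z_{\ge0}^n:\sum_i x_i=j\Bigr\},\qquad
c^x=\prod_i c_i^{x_i},\qquad T_j=\sum_{x\in\HH_j}c^x .
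\]
The Hider chooses a placement $x\in\HH_k$. Inspecting box $i$ costs $c_i$ and
recovers one ball if any is left there. Otherwise the inspection fails, and we
call the box \emph{closed}. A \emph{policy} $s$ chooses the next box from the
history, never inspects a closed box, and stops when it has $k$ balls. Its
total cost is $C_s(x)$. The value $V$ is the minimum, over mixtures of
policies, of $\max_x\E\,C_s(x)$. We write $V_k$ when the number of balls varies.

A \emph{list} is an ordering of the symbols $(i,r)$, with $1\le i\le n$ and
$1\le r\le k+1$, in which $(i,r)$ precedes $(i,r+1)$. The symbol $(i,r)$ calls
for the $r$th inspection of box $i$ and is skipped if that box is closed. The
symbols $(i,k+1)$ are never executed and are included only for convenience.
Mixtures of lists are the normal strategies of~\cite{LL}. Let $\VN\ge V$ be the
value when the Searcher is restricted to them. Both games are finite, so
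optimal strategies exist.

A policy can also be run on a placement $y\in\HH_{k+1}$: every history up to
the $k$th success is consistent with the placement obtained from $y$ by
deleting an unrecovered ball. Let $\varphi_s(y)$ be the box holding the one
ball that remains at the end. For a list, this is the box whose symbol
$(i,y_i)$ comes last among the boxes with $y_i\ge1$.

\begin{proposition}[Last-ball reduction]\label{prop:last}
For every policy $s$ and every $x\in\HH_k$,
\begin{equation}\label{eq:cost}
C_s(x)=c\cdot x+T_1-g_s(x),\qquad
g_s(x)=\sum_i c_i\,\mathbf 1[\varphi_s(x+e_i)=i].
\end{equation}
\end{proposition}
\begin{proof}
The cost is $c\cdot x$ plus the costs of the boxes that are closed at the end.
Box $i$ is closed on $x$ exactly when it receives an inspection number $x_i+1$.
The runs on $x$ and $x+e_i$ agree until that inspection. If it never occurs,
the extra ball remains in box $i$. If it occurs, it empties box $i$ in the run
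on $x+e_i$. Thus $i$ is not closed if and only if $\varphi_s(x+e_i)=i$.
\end{proof}

We call $g_s(x)$ the \emph{saving}. Two families of strategies have savings
that are easy to compute.

\paragraph{Weighted lists.}
Fix weights $\sigma_i>0$ and take independent exponential variables $Z_{i,r}$
with rates $\sigma_i$. Sort the symbols $(i,r)$ by decreasing
$\min(Z_{i,1},\dots,Z_{i,r})$, breaking ties within a box by increasing $r$.
The last of the symbols $(i,y_i)$ then belongs to the box with the smallest of
the variables $Z_{i,r}$, $r\le y_i$. By the usual formula for competing
exponentials,
\begin{equation}\label{eq:race}
\Pr[\text{the last ball of $y$ is in box $i$}]=\frac{\sigma_iy_i}{\sigma\cdot y}.
\end{equation}
When the weights are equal we speak of a \emph{balanced list}.

\paragraph{Quota strategies.}
Suppose there are $m$ \emph{heavy} boxes of cost $a$ and $L$ \emph{light} boxes
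of cost $b$. Independently draw a balanced list for each class and a quota
$Q\in\{0,\dots,k\}$. Follow the light list until it has produced $Q$ balls or
has ended. Then follow the heavy list, and finally the rest of the light list.
This applies to a class of boxes the stopping rule that Lidbetter and
Lin~\cite{LL} apply to a single box.

If $y\in\HH_{k+1}$ has $j$ balls in light boxes, its last ball is light exactly
when $Q<j$. Put $P_j=\Pr[Q<j]$. Applying \eqref{eq:race} within each class, we
find that every $x\in\HH_k$ with $j$ light balls has expected saving
\begin{equation}\label{eq:quota}
g_j=P_{j+1}\,b\,\frac{L+j}{j+1}+(1-P_j)\,a\,\frac{m+k-j}{k-j+1}.
\end{equation}

\section{The adaptivity gap and three small examples}
The first theorem gives the size of the gap in the worst case. The second
concerns games with few boxes.

\begin{theorem}[Sharp additive gap]\label{thm:main}
For all $n,k\ge1$ and all positive costs, $\VN<V+\cm$. For every sufficiently
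large $k$ there is a game with $O(k^{11/8})$ boxes and two cost levels in which
\[
\VN-V\ge\bigl(1-O(k^{-1/8}\log k)\bigr)\,\cm .
\]
In particular,
\[
\boxed{\ \sup_{n,k,c}\frac{\VN-V}{\cm}=1.\ }
\]
Moreover, $\sup_{n,c}\VN/V=1+\Theta(1/k)$ as $k\to\infty$.
\end{theorem}

\begin{theorem}[Small games]\label{thm:small}
If $n=3$ and $k=2$, then $\VN=V$ for all positive costs. In each of the ranges
\[
n\ge7,\ k\ge2;\qquad n\ge6,\ k\ge3;\qquad n\ge5,\ k\ge5,
\]
every pair $(n,k)$ admits positive costs with $\VN>V$.
\end{theorem}

Table~\ref{tab:ex} lists the examples behind Theorem~\ref{thm:small}. For
instance, five balls in boxes of costs $3,3,1,1,1$ can be recovered at
worst-case expected cost $205/11$, and no mixture of lists achieves this.

\begin{table}[!htb]
\centering
\caption{Three cost vectors for which no normal strategy is optimal.}
\label{tab:ex}
\renewcommand{\arraystretch}{1.5}
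\begin{tabular}{@{}cccc@{}}
\toprule
Boxes & Costs & Balls & Exact value $V$\\
\midrule
$5$ & $(3,3,1,1,1)$ & $k\ge5$ & $3k+5-\frac{2k+5}{2k+1}$\\
$6$ & $(\frac72,\frac72,1,1,1,1)$ & $k\ge3$ &
 $\frac72k+6-\frac{7(5k+12)}{2(15k+7)}$\\
$7$ & $\bigl(\sqrt{10+5\sqrt{10}},\sqrt{10},1,1,1,1,1\bigr)$ & $k=2$ & $T_1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Why lists fail]
In each of these examples the Hider has an optimal distribution with at most
one ball in the unit-cost boxes. The list that empties the boxes in decreasing
order of cost is a best response to it. To equalize the placements, however,
the Searcher must sometimes try several unit-cost boxes early, and must abandon
them once one yields a ball. A list cannot do both.
\end{remark}

\section{Hider lower bounds}
We use restrictions of the product-form distribution, as in \cite{LL,K}.
Proposition~\ref{prop:last} identifies the policies that meet the resulting
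bound. For a nonempty set $S\subseteq\HH_k$, let $h_S$ be the distribution on
$S$ with probabilities proportional to $c^x$. Define
\[
S^+=\{x+e_i:x\in S,\ 1\le i\le n\},\qquad
W(S)=\frac{\sum_{x\in S}c^x(c\cdot x+T_1)-\sum_{y\in S^+}c^y}{\sum_{x\in S}c^x}.
\]
A policy $s$ \emph{respects} $S$ if $y-e_{\varphi_s(y)}\in S$ for every
$y\in S^+$.

\begin{lemma}[Conditions for optimality]\label{lem:rigid}
Every policy costs at least $W(S)$ in expectation against $h_S$, with equality
if and only if it respects $S$. Suppose that some mixture of policies
respecting $S$ has expected cost $W$ at each placement in $S$ and at most $W$
elsewhere. Then $V=W$, and every optimal mixture uses only policies that
respect $S$ and has expected cost exactly $W$ at each placement in $S$.
\end{lemma}
\begin{proof}
Since $c^xc_i=c^{x+e_i}$, formula \eqref{eq:cost} gives
\begin{equation}\label{eq:count}
\sum_{x\in S}c^xg_s(x)=\sum_{y\in S^+}c^y\,\mathbf 1[y-e_{\varphi_s(y)}\in S].
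\end{equation}
This proves the first assertion. Under the stated hypothesis,
$W=W(S)\le V\le W$. An optimal mixture costs at most $W$ at each point of $S$,
while each of its policies averages at least $W$ under $h_S$. All these
inequalities must be equalities.
\end{proof}

The numerator of $W(\HH_k)$ is $(k+1)T_{k+1}-T_{k+1}$. Hence
$W(\HH_k)=kT_{k+1}/T_k$, which recovers the equalizing lemma of~\cite{LL}. We
also need their device of setting balls aside in the most expensive box.

\begin{lemma}[Reserved balls]\label{lem:reserve}
For $0\le j\le k$, with $V_0=0$,
\[
V_k\ge(k-j)\cm+V_j\ge(k-j)\cm+jT_{j+1}/T_j .
\]
\end{lemma}
\begin{proof}
Let $c_1=\cm$. A policy for $k$ balls yields a policy for $j$ balls if its first
$k-j$ inspections of box $1$ are omitted and treated as successes. The cost of
the new policy at $x$ is at most the cost of the old one at $x+(k-j)e_1$, less
$(k-j)c_1$. This gives the first inequality. The second is the equalizing bound.
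\end{proof}

\section{Separation with five, six and seven boxes}
For each row of Table~\ref{tab:ex} we exhibit an adaptive strategy to which
Lemma~\ref{lem:rigid} applies. We then show that no mixture of lists satisfies
the conclusions of that lemma.

\begin{lemma}[Five and six boxes]\label{lem:56}
The first two rows of Table~\ref{tab:ex} have the stated values and satisfy
$\VN>V$.
\end{lemma}
\begin{proof}
There are two heavy boxes $A,B$ of cost $a$ and $L$ light boxes of cost $1$,
where $(a,L)=(3,3)$ or $(7/2,4)$. Put
\[
d=\frac{(L+1)(k+1)+2a}{2\bigl(Lk+a(k+1)\bigr)},
\qquad\text{so that}\qquad
d=\frac{2k+5}{6k+3}\quad\text{or}\quad d=\frac{5k+12}{15k+7},
\]
respectively. In the stated ranges of $k$ we have $d\le5/11$ in the first case
and $d\le27/52$ in the second. Use the quota strategy with $Q=1$ with
probability $q=dk/(k+1)$, and $Q=0$ otherwise. A placement with $j$ light balls
costs $ka+T_1-(a-1)j-g_j$, and \eqref{eq:quota} gives
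\[
g_0=(1-q)L+a\frac{k+2}{k+1},\qquad g_1=\frac{L+1}2+ad,\qquad
g_j=\frac{L+j}{j+1}\quad(j\ge2).
\]
The choice of $d$ makes $g_0=g_1+a-1$, so the costs at $j=0$ and $j=1$ agree.
The cost at $j=2$ is no larger if $ad\le a-1-(L-1)/6$. This reads $d\le5/9$ in
the first case and $d\le4/7$ in the second, and both hold. For $j\ge2$ the cost
decreases with $j$, since $g_j-g_{j+1}\le1/4<a-1$.

Let $S$ consist of the placements with at most one light ball. A policy
respects $S$ if and only if $\varphi_s(y)$ is light whenever $y$ has exactly two
light balls. This holds for quotas $0$ and $1$. Lemma~\ref{lem:rigid} therefore
gives $V=ka+T_1-(a-1)-g_1$, which is the tabulated value.

Now take a list that respects $S$. Its first two light symbols describe a
placement $z$ of two light balls. Applying the condition to $z+(k-1)e_A$ and to
$z+(k-1)e_B$ shows that
\begin{equation}\label{eq:early}
\text{both $(A,k-1)$ and $(B,k-1)$ precede the second light symbol.}
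\end{equation}
We sum the savings of this list over the $(k-2)L$ placements
\[
re_A+(k-1-r)e_B+e_i,\qquad 1\le r\le k-2,\quad i\text{ light}.
\]
For fixed $r$, each of the $L(L+1)/2$ placements of two light balls contributes
exactly one light term of \eqref{eq:cost}. The heavy terms come from distinct
placements $y=re_A+(k-r)e_B+e_i$, with $1\le r\le k-1$, whose last ball is
heavy. Both heavy coordinates of such a $y$ are at most $k-1$. By
\eqref{eq:early}, $(i,1)$ must then be the first light symbol, so there are at
most $k-1$ heavy terms. The sum is thus at most
\[
(k-2)L\,\frac{L+1}2+a(k-1).
\]
If a mixture of lists guaranteed $V$, Lemma~\ref{lem:rigid} would force all its
lists to respect $S$ and the expected sum to equal $(k-2)Lg_1$. This requires
$(k-2)Ld\le k-1$. In the first case the inequality reduces to $2k\le9$, which
fails for $k\ge5$. In the second it reduces to $5k^2+16k\le89$, which fails for
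$k\ge3$.
\end{proof}

For two balls we apply twice the construction that Kleiner uses in his first
regime \cite[Section~5]{K}: open the most expensive box and compare the two
continuations. We need two known facts. With one ball, some mixture has expected
cost $T_2/T_1$ for every box (\cite{CDHW}; see \cite[Section~4]{Lrev}). With $n$
unit-cost boxes the value is $k(n+k)/(k+1)$ \cite[Theorem~2]{LL}.

\begin{lemma}[Two balls in seven boxes]\label{lem:7}
Let $k=2$. Let $A,B$ have costs $a,b$, where $b^2=10$ and $a^2=b(b+5)$, and let
five light boxes have cost $1$. Then $V=a+b+5<\VN$.
\end{lemma}
\begin{proof}
The one-ball values without and with box $A$ are
\[
\frac{b^2+5b+15}{b+5}=5,\qquad
\frac{a^2+a(b+5)+5(b+5)}{a+b+5}=b+5 .
\]
Inspect $A$, and after a success use the one-ball strategy on all seven boxes.
After a failure inspect $B$, and after a success there use the one-ball strategy
on the six boxes other than $A$. Both branches cost $a+b+5$. After two failures,
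optimal play on the light boxes gives total cost at most $a+b+14/3$. These
policies respect both
\[
S_1=\{x:x_A\ge1\}\qquad\text{and}\qquad S_2=\{x:x_A+x_B\ge1\}.
\]
So Lemma~\ref{lem:rigid} applies to both sets, and $V=a+b+5$.

Consider a list that respects both sets. If two symbols preceded $(A,1)$, its
first two symbols would describe a placement $z$ with $z_A=0$ and
$\varphi_s(z+e_A)=A$, which $S_1$ forbids. Thus $(A,1)$ is first or second. If it
is second, the first two inspections are always made, and exchanging them
changes no cost. We may therefore take $(A,1)$ to be first. In the same way,
$S_2$ allows at most one light symbol before $(B,1)$.

After a success at $A$, the list looks for the other ball by trying the seven
boxes in a fixed order. Put
\[
D=\sum_{i\text{ light}}\bigl(C_s(e_A+e_i)-C_s(e_A+e_B)\bigr).
\]
At least four light boxes follow $B$, and those that do contribute at least
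$1+2+3+4$. A light box preceding $B$ contributes at least $-(a+b)$. Since
$b<3.2$ and $a<5.2$, we get $D>0$. A mixture of lists guaranteeing $V$ would
use only such lists and would have $\E D=0$, by Lemma~\ref{lem:rigid}. This is
impossible.
\end{proof}

A positive gap survives the addition of a box of small cost $\varepsilon$.
Indeed, $\VN$ cannot decrease, because the Hider may ignore the new box. The
value $V$ rises by at most $(k+1)\varepsilon$, because the Searcher may empty the
new box first and $V_j\le V_k$ for $j\le k$. Together with Lemmas~\ref{lem:56}
and~\ref{lem:7}, this proves the second assertion of Theorem~\ref{thm:small}.

\section{A gap approaching one inspection}
The preceding arguments give no estimate of the gap. To make it large, we
choose a game in which the quota is spread over a long interval. For a large
integer $t$ and any $k\ge t^8$, put
\[
J=t^3,\qquad G=t^3-t,\qquad j_0=t^3-t^2,\qquad M=j_0G .
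\]
Take $m=G(k+1)-k$ heavy boxes of cost $1$ and $L=t^{10}$ light boxes of cost
$\varepsilon=M/L\le t^{-4}$. A placement with $j$ light balls and saving $g$
costs
\begin{equation}\label{eq:level}
k+T_1-(1-\varepsilon)j-g .
\end{equation}
We compare both values with $W_0=k+T_1-G-j_0$. The implied constants in the next
two lemmas depend on neither $t$ nor $k$.

\begin{lemma}[An adaptive guarantee]\label{lem:adaptive}
In this game, $V\le W_0+2/t$.
\end{lemma}
\begin{proof}
Let $\eta_j=\max(j-j_0,0)/t$. Choose the quota so that $P_j=(j-\eta_j)/G$ for
$0\le j\le J$. These numbers increase from $P_0=0$ to $P_J=1$, so they define a
distribution on $\{0,\dots,J-1\}$. Since
$(m+k-j)/(k-j+1)\ge(m+k)/(k+1)=G$, formula \eqref{eq:quota} gives
\[
g_j\ge P_{j+1}\frac M{j+1}+(1-P_j)G .
\]
For $j<J$ this yields
\[
j+g_j\ge G+j_0+\eta_j-\frac{j_0}{j+1}\,\eta_{j+1}\ge G+j_0-\frac1t,
\]
because $\eta_{j+1}>0$ implies $j_0<j+1$. As $\varepsilon j\le1/t$, the cost
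\eqref{eq:level} is at most $W_0+2/t$.

For $j\ge J-1$ we have $g_j\ge M/(j+1)$. The function
$(1-\varepsilon)j+M/(j+1)$ increases on this range, since
$M/J^2\le1-1/t\le1-\varepsilon$. At $j=J-1$ it is at least $G+j_0-1/t$, because
$J-1+M/J=G+j_0$. The bound therefore holds for every $j$.
\end{proof}

Against lists, the Hider fixes the number of light balls. An adaptive Searcher
could exploit this by counting them, but a list cannot.

\begin{lemma}[A lower bound for every list]\label{lem:lists}
In this game, $\VN\ge W_0+1-O(t^{-1}\log t)$.
\end{lemma}
\begin{proof}
Put $w=\lceil\ln t\rceil$, $j=j_0-w-1$ and $K=k-j$. The Hider chooses uniformly
among the placements of $j$ balls in the light boxes. Independently, he chooses
uniformly among the placements of $K$ balls in the heavy boxes.

Fix a list. Let $X_r$ be the position in the list of the symbol that recovers
the last ball of a uniform placement of $r$ light balls. Define $Y_r$ in the
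same way for heavy balls, independently of the $X$'s. In $N$ boxes, the
placements of $r+1$ balls outnumber those of $r$ balls by the factor
$(N+r)/(r+1)$. Hence \eqref{eq:cost} gives
\begin{equation}\label{eq:XY}
\E\,g_s=\varepsilon\frac{L+j}{j+1}\Pr[X_{j+1}>Y_K]
 +\frac{m+K}{K+1}\Pr[X_j<Y_{K+1}].
\end{equation}
With $\alpha=M/(j+1)$, the two coefficients are
\[
\alpha+O(t^{-4})\qquad\text{and}\qquad G+\frac{(G-1)j}{K+1}=G+O(t^{-2}).
\]
Both are $O(t^3)$, so it suffices to know the probabilities to within
$O(t^{-4})$.

A uniform placement in $N$ boxes is generated by P\'olya's urn. Ball $r+1$ picks
a uniformly random box with probability $N/(N+r)$, and otherwise joins a
uniformly random earlier ball. The balls are exchangeable, and any two share a
box with probability $2/(N+1)$.

For the heavy boxes, take a uniform placement $y$ of $K+1$ balls and delete a
uniformly random ball. This couples $Y_{K+1}$ with $Y_K$. They differ only if the
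deleted ball lies in the box that the list empties last. Since $m\ge K$,
\[
\E\sum_iy_i^2=K+1+\frac{2K(K+1)}{m+1}\le3(K+1),
\]
and therefore
\[
\Pr[Y_K\ne Y_{K+1}]\le\frac{\E\max_iy_i}{K+1}\le\sqrt{\frac3{K+1}}=O(t^{-4}).
\]

For the light boxes, let $f(\tau)$ be the fraction of them whose first symbol
precedes position $\tau$. Let $r\le J$. Outside an event of probability at most
$r^2/L\le t^{-4}$, the first $r$ balls all use their independent uniform choices
and these choices are distinct. Thus
\[
\bigl|\Pr[X_r<\tau]-f(\tau)^r\bigr|\le t^{-4}\qquad\text{for every }\tau .
\]
Writing $F=f(Y_K)$ and substituting both estimates into \eqref{eq:XY}, we obtain
\[
\E\,g_s\le\alpha+\E\bigl[GF^j-\alpha F^{j+1}\bigr]+O(1/t).
\]
Over $F\ge0$, the bracket is largest at $F=jG/((j+1)\alpha)=j/j_0$. For large $t$
we have $(w+1)^2\le j_0$, so its maximum satisfies
\[
\frac G{j+1}\Bigl(1-\frac{w+1}{j_0}\Bigr)^{j}\le\frac G{j+1}\,e^{-w}=O(1/t).
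\]
Finally, since $G-j_0=t^2-t$,
\[
j+\alpha=G+j_0-1+\frac{w(G-j_0+w)}{j_0-w}=G+j_0-1+O(w/t).
\]
By \eqref{eq:level}, the list has expected cost at least $W_0+1-O(w/t)$.
\end{proof}

Taking $t=\lfloor k^{1/8}\rfloor$ gives $m+L=O(k^{11/8})$ boxes and proves the
additive lower bound in Theorem~\ref{thm:main}. For the ratio, fix instead a
value of $t$ for which the two lemmas give a gap of at least $1/2$. For all
$k\ge t^8$ we then have $V\le k+T_1=G(k+1)+M=O(k)$, and so
$\VN/V\ge1+\Omega(1/k)$. It remains to show that no game has a larger additive
gap.

\section{Upper bound for arbitrary costs}
Normalize $\cm=1$. We compare weighted lists with the Hider strategies of
Lemma~\ref{lem:reserve} through the functions
\[
H(u)=\sum_i\frac{c_i}{u-c_i},\qquad
\psi_\lambda(u)=(u-\lambda)\bigl(H(u)-1\bigr)\qquad(u>1,\ \lambda\ge1).
\]
The function $H$ decreases from $\infty$ to $0$. The identity
\begin{equation}\label{eq:psi}
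\psi_\lambda(u)=T_1-(u-\lambda)-\sum_i\frac{c_i(\lambda-c_i)}{u-c_i}
\end{equation}
shows that $\psi_\lambda$ is concave and tends to $-\infty$ as $u\to\infty$.

\begin{lemma}[Guarantee of weighted lists]\label{lem:weighted}
There is a $u>1$ with $H(u)\le k+1$ and $\VN\le k+\psi_1(u)$.
\end{lemma}
\begin{proof}
For $\lambda>1$ use the weights $\sigma_i=\lambda-c_i$. Given $x\in\HH_k$, put
$u=\lambda+\sigma\cdot x$, so that $c\cdot x=k\lambda-(u-\lambda)$. By
\eqref{eq:race}, the expected saving is
\[
\sum_i\frac{c_i\sigma_i(x_i+1)}{u-c_i}\ge\sum_i\frac{c_i(\lambda-c_i)}{u-c_i}.
\]
Together with \eqref{eq:cost} and \eqref{eq:psi}, this gives
\begin{equation}\label{eq:lambda}
\VN\le k\lambda+\sup_{u>\lambda}\psi_\lambda(u).
\end{equation}
Define $u_0$ by $H(u_0)=k+1$, and let $\lambda_0=u_0+k/H'(u_0)<u_0$. Then
$\psi_\lambda'(u_0)=(\lambda_0-\lambda)H'(u_0)$.

If $\lambda_0>1$, take $\lambda=\lambda_0$. The supremum in \eqref{eq:lambda} is
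attained at $u_0$, so $\VN\le ku_0=k+\psi_1(u_0)$.

If $\lambda_0\le1$, then $\psi_1'(u_0)\ge0$. Hence $\psi_1$ attains its maximum,
which is positive, at some $u_1\ge u_0$. For $u>\lambda>1$ we have
$\psi_\lambda(u)\le\max\{0,\psi_1(u)\}\le\psi_1(u_1)$. Letting $\lambda$ decrease
to $1$ in \eqref{eq:lambda} gives $\VN\le k+\psi_1(u_1)$.
\end{proof}

\begin{lemma}[A Hider guarantee within one inspection]\label{lem:within}
If $u>1$ and $H(u)\le k+1$, then $V>k+\psi_1(u)-1$.
\end{lemma}
\begin{proof}
Put $R_j=T_{j+1}/T_j$ and $\mu_{i,j}=T_j^{-1}\sum_{x\in\HH_j}x_ic^x$. Then
\begin{equation}\label{eq:mu}
\sum_i\mu_{i,j}=j,\qquad R_j\,\mu_{i,j+1}=c_i(\mu_{i,j}+1).
\end{equation}
The sequence $(T_j)$ is a convolution of geometric sequences and is therefore
log-concave. So $R_j$ is nonincreasing, and induction in \eqref{eq:mu}, starting
from $\mu_{i,0}=0$, shows that $\mu_{i,j}$ is nondecreasing in $j$. Let
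\[
\beta_i=\frac{1-c_i}{u-c_i}\ge0,\qquad \rho_j=1-\sum_i\beta_i\mu_{i,j}.
\]
Then $\rho_0=1$ and $\rho_{j+1}\le\rho_j$. From \eqref{eq:mu},
\begin{align*}
j(R_j-1)+R_j\rho_{j+1}-u\rho_j
&=\sum_i\mu_{i,j}\bigl[c_i-1+\beta_i(u-c_i)\bigr]+\sum_ic_i(1-\beta_i)-u\\
&=(u-1)H(u)-u=\psi_1(u)-1 .
\end{align*}

Suppose the lemma fails. Lemma~\ref{lem:reserve} then gives
$j(R_j-1)\le\psi_1(u)-1$, and hence $R_j\rho_{j+1}\ge u\rho_j$, for
$0\le j\le k$. Thus $\rho_0,\dots,\rho_{k+1}$ are all positive, and
$\rho_{k+1}\le\rho_k$ forces $R_k\ge u$. Now \eqref{eq:mu} yields
\[
u\,\mu_{i,k+1}\le c_i(\mu_{i,k}+1)\le c_i(\mu_{i,k+1}+1),
\]
and the second inequality is strict for at least one $i$. Consequently
$k+1=\sum_i\mu_{i,k+1}<H(u)$, contrary to the hypothesis.
\end{proof}

The two lemmas give $\VN<V+\cm$. Since $V\ge k\cm$, they also give
$\VN/V<1+1/k$. This completes the proof of Theorem~\ref{thm:main}.

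\section{Upper bound for two balls in three boxes}
We return to Kleiner's game, where the loss is zero. The argument treats all
three of his regimes at once. Throughout, $(i,j,l)$ is an arbitrary ordering of
the three boxes.

For a mixed strategy, put $p_{ij}=\Pr[\varphi_s(2e_i+e_j)=j]$ and
$z_i=\Pr[\varphi_s(1,1,1)=i]$. By \eqref{eq:cost}, the placements $2e_i$ and
$e_i+e_j$ have expected costs $T_1+\theta_{ii}$ and $T_1+\theta_{ij}$, where
\begin{equation}\label{eq:theta}
\theta_{ii}=c_i-c_jp_{ij}-c_lp_{il},\qquad
\theta_{ij}=\theta_{ji}=c_ip_{ij}+c_jp_{ji}-c_lz_l .
\end{equation}
Let $\Pi$ be the set of all pairs $(p,z)$ with $p\in[0,1]^6$ and $z$ a
probability vector, whether or not they arise from a strategy.

\begin{lemma}[Realization by lists]\label{lem:realize}
A point of $\Pi$ arises from a mixture of lists if, for every ordering $(i,j,l)$,
\[
\textup{(a)}\ \ p_{ij}+z_i\le1,\qquad
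\textup{(b)}\ \ p_{ij}\le p_{il}+z_j,\qquad
\textup{(c)}\ \ p_{ij}+p_{ji}\le1 .
\]
\end{lemma}
\begin{proof}
Put $d_{ij}=\max(p_{ij}-z_j,0)$ and $v_l=z_l-d_{ij}-d_{ji}$. Conditions (a) and
(c) give $v_l\ge0$. For each ordered pair $(i,j)$, begin the list with
$(i,1),(i,2),(j,1)$ with probability $d_{ij}$. For each $l$, begin it with the
first symbols of the two other boxes with probability $v_l$. These probabilities
sum to one, and $(l,1)$ is the last of the three first symbols with probability
$z_l$.

We need $(i,2)$ to precede $(j,1)$ with probability $p_{ij}$. The beginnings of
weights $d_{ij}$ and $d_{il}$ force this order. Those of weights $d_{li}$ and
$v_j$ leave it free, and the others exclude it. The free choices for different
pairs can be made separately. Thus every probability from $d_{ij}+d_{il}$ to
$d_{ij}+z_j$ is attainable. The upper endpoint is at least $p_{ij}$ by
definition. The lower endpoint is at most $p_{ij}$, because (a) and (b) give
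$d_{il}\le\min(z_j,p_{ij})=p_{ij}-d_{ij}$.
\end{proof}

We find a suitable point by minimizing a weighted sum of squares, an idea
familiar from Fujishige's lexicographically optimal bases~\cite{F}.

\begin{lemma}[An optimal point]\label{lem:point}
Some point of $\Pi$ satisfies \textup{(a)--(c)} and has $T_1+\theta\le V$ for
each of the six quantities $\theta$ in \eqref{eq:theta}.
\end{lemma}
\begin{proof}
Minimize $\Phi=\sum_{i\le j}c_ic_j\theta_{ij}^2$ over $\Pi$. Among the
minimizers, choose one that minimizes $\Psi=\sum_{i\ne j}c_i^2c_jp_{ij}^2$. We
have $\partial\Phi/\partial p_{ij}=2c_i^2c_j(\theta_{ij}-\theta_{ii})$ and
$\partial\Phi/\partial z_l=-2c_1c_2c_3\theta_{ij}$. Hence
\begin{equation}\label{eq:kkt}
p_{ij}>0\Rightarrow\theta_{ii}\ge\theta_{ij},\qquad
p_{ij}<1\Rightarrow\theta_{ij}\ge\theta_{ii},\qquad
z_l>0\Rightarrow\theta_{ij}\ge\theta_{il},\theta_{jl}.
\end{equation}
Regard $(p,z)$ as a random rule for deleting one ball from each $y\in\HH_3$. By
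\eqref{eq:kkt}, the rule always leaves a placement whose $\theta$ is largest
among those obtainable from $y$. Let $S$ be the set of placements at which
$\theta$ is largest overall. The rule sends $S^+$ into $S$, so the count
\eqref{eq:count} gives $T_1+\max\theta=W(S)\le V$.

Next, increase $p_{ij}$ by $\delta/(c_ic_j)$, decrease $p_{il}$ by
$\delta/(c_ic_l)$, and move mass $\delta/(c_jc_l)$ from $z_j$ to $z_l$. This
preserves every $\theta$ and changes $\Psi$ at the rate $2c_i(p_{ij}-p_{il})$.
It is feasible for small $\delta>0$ if $z_j>0$ and $p_{ij}<p_{il}$. Therefore
\begin{equation}\label{eq:move}
z_j>0\ \Rightarrow\ p_{ij}\ge p_{il}.
\end{equation}

\emph{Condition} (a). Suppose $p_{ij}>1-z_i=z_j+z_l$. Then $p_{ij}$ and $z_i$
are positive, and \eqref{eq:kkt} gives
\begin{align*}
0&\le\theta_{ii}-\theta_{ij}+\theta_{jl}-\theta_{il}\\
&=(c_i+c_j)(z_j-p_{ij})+(c_i+c_l)(z_l-p_{il})
 +c_j(p_{jl}-p_{ji})+c_l(p_{lj}-p_{li}).
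\end{align*}
The first term is negative. The second is nonpositive, since either $z_l=0$ or
$p_{il}\ge p_{ij}>z_l$ by \eqref{eq:move}. The last two are nonpositive by
\eqref{eq:move}, as $z_i>0$. This is a contradiction.

\emph{Condition} (b). If $z_l>0$, it follows from \eqref{eq:move}. If $z_l=0$,
then (a) gives $p_{ij}\le z_j$.

\emph{Condition} (c). Suppose $p_{ij}+p_{ji}>1$, so that both terms are
positive, and label the boxes so that $c_i\le c_j$. Then
\[
0\le\theta_{ii}-\theta_{ij}\le c_i-c_j(p_{ij}+p_{ji})+c_lz_l
\]
forces $z_l>0$. Hence $\theta_{ii}\ge\theta_{ij}\ge\theta_{il}$ and
$p_{il}\ge p_{ij}$, which together give $c_i+c_jz_j\ge T_1p_{ij}$. In the same
way $c_j+c_iz_i\ge T_1p_{ji}$. Adding the two inequalities yields
\begin{equation}\label{eq:big}
c_iz_i+c_jz_j>c_l .
\end{equation}
If $z_j>0$, then $\theta_{il}\ge\theta_{ij}$ and $p_{ij}\ge p_{il}$. These imply
$c_j(p_{ji}+z_j)\le c_l(p_{li}+z_l)$, and the right side is at most $c_l$ by (a).
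Also $p_{ji}>1-p_{ij}\ge z_i$, so $c_j(z_i+z_j)\le c_l$. Likewise $z_i>0$
implies $c_i(z_i+z_j)\le c_l$. Whichever of $z_i,z_j$ are positive, we obtain
$c_iz_i+c_jz_j\le c_l$, contradicting \eqref{eq:big}.
\end{proof}

Lemmas~\ref{lem:realize} and~\ref{lem:point} supply a mixture of lists with
expected cost at most $V$ at all six placements. This completes the proof of
Theorem~\ref{thm:small}.

\section{Discussion and conclusions}
The decision trees in Kleiner's solution can be replaced by lists at every cost
vector. That simplification is not available in general: an exact solution for
all costs must use adaptive policies already for two balls in seven boxes, three
in six, or five in five. In this respect the multi-look game differs from the
single-look game of~\cite{L13}.

The loss from using lists has a sharp limit. It is less than one inspection of
the most expensive box, however many balls and boxes there are, and no smaller
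fraction of that cost bounds it in all games. A single change of plan, triggered
by a count of recovered balls, is enough to approach the limit.

Lists are optimal for one ball, where every policy is a list, and for two
boxes~\cite{LL}. Our results leave open whether they are always optimal for
$n=3$ with $k\ge3$, for $n=4$ with $k\ge2$, and for the four pairs
$(n,k)=(5,2),(5,3),(5,4),(6,2)$. We also do not claim that the exponent $1/8$ in
Theorem~\ref{thm:main} is best possible.

\end{document}
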